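# Approximating the Banzhaf index: nearly tight query bounds in terms of the distance to a weighted voting game

Claude

*Autonomous unpublished manuscript*

**Abstract** Bachrach et al. showed that $O(\epsilon^{-2}\log(1/\delta))$ queries to a simple coalitional game determine an agent's Banzhaf index with accuracy $\epsilon$ and confidence $1-\delta$. We refine this bound. Let $\eta$ be the least fraction of coalitions whose values must be changed to obtain a weighted voting game. We give a procedure that is valid for every simple game with $n$ agents and is told neither $\eta$ nor any weights. With probability at least $1-\delta$, it estimates all $n$ Banzhaf indices to within $\epsilon$ using
$$(n+1/\epsilon+\eta/\epsilon^2)\cdot\mathrm{polylog}(n/\epsilon)\cdot\log(2/\delta)$$
queries. The saving is polynomial when $n$ is polynomially smaller than $\epsilon^{-2}$ and $\eta$ is polynomially small in $\epsilon$. We also prove lower bounds. For small $\epsilon$, constant confidence and $n\ge 2\log_2(1/\epsilon)+8$, the query complexity of a single index is $\min\{\epsilon^{-2},\,n+1/\epsilon+\eta/\epsilon^2\}$ up to a power of $\log(1/\epsilon)$. This power is large, so the improvement is asymptotic.

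**Keywords** Power indices · Banzhaf index · Simple games · Weighted voting games · Query complexity

## 1 Introduction

When a group of agents makes yes-or-no decisions, the influence of one member depends on how often the decision turns on that member's support. The Banzhaf index [2] measures this frequency. It is hard to compute exactly, even for weighted voting games [15], so it is usually estimated from the values of a limited number of coalitions.

The standard guarantee is the Power Confidence Interval theorem of Bachrach, Markakis, Resnick, Procaccia, Rosenschein and Saberi [1, Theorem 2]. It gives accuracy $\epsilon$ with confidence $1-\delta$ from $\ln(2/\delta)/(2\epsilon^2)$ random coalitions per agent. Its authors asked whether better approximations exist in restricted domains. Later estimators share samples among the agents, but their worst-case cost still grows as $\epsilon^{-2}$.

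We show that this cost can be reduced without assuming anything about the game in advance. Suppose the game differs from some weighted voting game on a fraction $\eta$ of the coalitions. The exceptional coalitions may be placed arbitrarily, and the weights, the exceptions and $\eta$ are all unknown. Our procedure always has the required accuracy and confidence, and its cost adapts to $\eta$. The table compares query bounds, with logarithmic factors omitted.

| Method | Queries | At $n=1/\epsilon$, $\eta=\epsilon$ |
|---|---|---|
| Sampling, one agent [1] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Sample reuse, all agents [17] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Surrogate fitted to random coalitions, all agents (Sect. 3) | $\sqrt n/\epsilon+\eta/\epsilon^2$ | $\epsilon^{-3/2}$ |
| **This paper, all agents** | $n+1/\epsilon+\eta/\epsilon^2$ | $\epsilon^{-1}$ |

The procedure fits a weighted rule to the game and then samples the difference between the two. The difficulty is the fit. Once the current rule errs on only a fraction $\gamma$ of the coalitions, finding one error takes about $1/\gamma$ random queries, and adjusting $n$ weights takes about $n$ errors. We use a short random walk to turn one error into many. We then filter these errors so that the exceptional coalitions among them cannot mislead the fit.

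We also show that, for small $\epsilon$ and $n\ge2\log_2(1/\epsilon)+8$, the better of our bound and $\epsilon^{-2}$ is optimal up to logarithmic factors. This holds for every $\eta$, even for one agent in a monotone game. All our results concern the Banzhaf index. We do not treat the Shapley–Shubik index.

### 1.1 Structure of the paper

Section 2 fixes notation, and Sect. 3 reviews earlier work and the ideas we borrow. Section 4 develops the procedure and proves our main result, Theorem 2. Section 5 proves the lower bounds, and Sect. 6 lists open problems.

## 2 Model and definitions

### 2.1 Coalitional games

A *simple game* on $n\ge2$ agents assigns a value $v(S)\in\{0,1\}$ to each coalition $S$. It is *monotone* if adding agents never lowers the value. It is a *weighted voting game* if there are nonnegative weights and a real quota such that $v(S)=1$ exactly when the weight of $S$ reaches the quota. A *query* returns $v(S)$ for a chosen $S$.

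We encode a coalition as $x\in\{-1,1\}^n$, with $x_i=1$ for members, and put $f=2v-1$. Let $\mu$ be the uniform distribution on coalitions, let $D=n+1$, and write $\bar x=(1,x)\in\mathbb R^D$. For $a\in\mathbb R^D$, define $h_a(x)=1$ if $a\cdot\bar x\ge0$ and $h_a(x)=-1$ otherwise. Its error is
$$\mathrm{err}(a)=\mu\{x:h_a(x)\ne f(x)\}.$$
Every weighted voting game has the form $h_a$. We write $\eta(v)$ for the least error of a weighted voting game, so $0\le\eta(v)\le1/2$.

Norms and distances are Euclidean, and $\Pi_U$ is the orthogonal projection onto a subspace $U$. Statements about running time treat real arithmetic, square roots and symmetric eigendecompositions as exact.

### 2.2 The Banzhaf index

The Banzhaf index of agent $i$ is
$$\beta_i=\frac1{2^{n-1}}\sum_{S\ni i}\big[v(S)-v(S\setminus\{i\})\big]=\mathbb E_\mu[f(x)x_i].$$
By Hoeffding's inequality, the average of $f(x)x_i$ over $\lceil2\epsilon^{-2}\ln(2/\delta)\rceil$ random coalitions is within $\epsilon$ of $\beta_i$ with probability at least $1-\delta$. We call this *plain sampling*.

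## 3 Related work

Monte Carlo estimation of voting power goes back to Mann and Shapley [12]. Bachrach et al. [1] supplied the confidence analysis. They also showed that polynomially many queries cannot give superpolynomial accuracy, which leaves the exponent of $1/\epsilon$ undetermined.

Wang and Jia [17] estimate all $n$ indices with $O(\epsilon^{-2}\log(n/\delta))$ queries by reusing each sample for every agent. Kernel Banzhaf [11] uses linear regression. Its error is governed by the residual of the best linear fit, which is of constant order even for simple majority.

Witter, Liu and Musco [18] fit a surrogate and correct its indices by sampling, and our last step does the same. A simple benchmark follows from this idea and standard VC bounds. The best $h_a$ on $N$ random coalitions has error $O(\eta)+\tilde O(n/N)$, and balancing the two stages costs $\tilde O(\sqrt n/\epsilon+\eta/\epsilon^2)$ queries.

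Fitting $h_a$ to an arbitrary $f$ is known as agnostic learning of halfspaces. For the uniform distribution on the cube, error $\tilde O(\eta)+\epsilon$ is attainable in polynomial time from random examples [13]. The closest query bound to ours is due to Diakonikolas, Kane and Ma [7], who learn halfspaces agnostically with $\tilde O(n+1/\epsilon)$ queries under the Gaussian distribution. Their algorithm, like the noise-free one of Hopkins et al. [10], queries real vectors. A game can be queried only at vertices of the cube, so these algorithms do not apply here.

Several of our tools have earlier sources. The random partition in Lemma 1 comes from Peres's proof that weighted majorities are noise stable [14], and our walk is a Metropolis chain. The filtering in Lemma 4 adapts the outlier removal of Blum et al. [4] and of Dunagan and Vempala [8]. Theorem 3 builds on the middle-layer games of [1]. Theorem 4 uses a reduction from communication complexity, a method for query lower bounds developed in [3].

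## 4 Approximating the Banzhaf index by adaptive sampling

For every $a$,
$$\beta_i=\mathbb E_\mu[h_a(x)x_i]+\mathbb E_\mu[(f(x)-h_a(x))x_i].\tag{1}$$
The first term requires no queries. The variable in the second has variance at most $4\,\mathrm{err}(a)$. Our task is therefore to find a vector $a$ of small error. Besides standard tail bounds and the ellipsoid method [9], we use two published facts.

**Fact 1** (De et al. [6, Theorem 2]) *For $0<\theta\le1/2$, every $h_a$ agrees, outside a set of measure at most $\theta$, with a threshold function whose weights are integers with sum of squares at most $n\exp(O(\ln^3(1/\theta)))$.*

Move the threshold to a half-integer of absolute value at most $1/2$ plus the sum of the absolute weights, and double all coefficients. The approximating function is then $h_w$, where $|w\cdot\bar x|\ge1$ for all $x$ and $\|w\|\le D\exp(O(\ln^3(1/\theta)))$.

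**Fact 2** (from [16, Theorems 4.4.5 and 6.2.1]) *There are absolute constants $c_0,C_0>0$ with the following properties.*

1. *If $X$ is an $r\times D$ matrix of independent uniform signs, $r\ge D$ and $K\ge C_0$, then $\Pr(\|X\|_{\rm op}^2>Kr)\le2e^{-c_0Kr}$.*
2. *If $z$ is uniform on $\{-1,1\}^D$ and $\dim V=q$, then $\Pr(\|\Pi_Vz\|^2\le q/2)\le2e^{-c_0q}$.*

Fix a target error $\gamma\in(0,1/2]$ and a bound $W\ge1$. For a sufficiently large absolute integer $C_1$, set
$$\Lambda=\lceil\ln(64DW/\gamma)\rceil,\quad m=512\Lambda,\quad L=2\lceil64m/\gamma\rceil,\quad T=4m\Lambda,$$
$$k=\lceil T\log_2(2L)\rceil+4m+1,\quad q=C_1k,\quad H=32q\Lambda,\quad P=16H.$$
All of these except $L$ are at most $\Lambda^{O(1)}$. In Sect. 4.3 we choose a tolerance $\xi\le1/100$ and integers $r\ge D$ and $t$. We put $s=Hr$.

The analysis in Lemmas 1–6 is under the following assumption. The algorithms do not know $w$.

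**Assumption A** There is $w\in\mathbb R^D$ with $\|w\|\le W$ and $|w\cdot\bar x|\ge1$ for all $x$, such that $\mathcal E=\{x:f(x)\ne h_w(x)\}$ has measure at most $\xi\gamma$.

### 4.1 Randomly sampling misclassified coalitions

Fix $a$, and let $M=\{x:f(x)\ne h_a(x)\}$. From a coalition $x$ we generate a *proposal* $y$, without any queries, as follows.

1. Choose a *block* $B$ containing each agent independently with probability $1/m$.
2. Form a list of $x_B$ and $L-1$ fresh uniform vectors in $\{-1,1\}^B$. Sort it by inner product with $a_B$, breaking ties at random.
3. Pair the first entry with the second, the third with the fourth, and so on. Obtain $y$ from $x$ by replacing $x_B$ with its partner.

If $x$ is uniform, then the position of $x_B$ is uniform given the sorted list. Hence $(x,y)$ and $(y,x)$ have the same law, and the proposal matrix is symmetric.

**Lemma 1** *If $\mu(M)\ge\gamma$ and $x$ is uniform on $M$, then $\Pr(y\notin M)\le1/8$.*

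*Proof* We take $x$ uniform on the whole cube and bound $\Pr(x\in M,\,y\notin M)$. First consider $M^*=\{x:h_w(x)\ne h_a(x)\}$.

Assign the agents independently and uniformly to $m$ blocks, and build a sorted list for each block. Making the replacement in one uniformly chosen block produces a proposal with the correct law. Given the lists, the pairs that contain the blocks of $x$ are indexed by a uniform element of $\{1,\dots,L/2\}^m$. Call a choice of one pair per block a *cell*. A cell has $2^m$ vertices, and $x$ is a uniform vertex of its cell.

Call a cell *mixed* if $h_a$ is not constant on it. The maximum of $a\cdot\bar x$ on cell $(i_1,\dots,i_m)$ is at most its minimum on cell $(i_1+1,\dots,i_m+1)$. So each diagonal of the grid contains at most one mixed cell. There are at most $m(L/2)^{m-1}$ diagonals, and therefore
$$\Pr(\text{the cell of }x\text{ is mixed})\le2m/L\le\gamma/64.$$

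On an unmixed cell, membership in $M^*$ is decided by the threshold function $h_w$. We can therefore label the two entries of each pair by $\pm1$ so that the indicator of $M^*$ is a nondecreasing function $F(\sigma)$ of the labels $\sigma\in\{-1,1\}^m$. On a mixed cell, take $F=0$ and any labels.

For nondecreasing $F$, the probability that $F(\sigma)=1$ and that flipping $\sigma_j$ changes this value equals $\mathbb E[F(\sigma)\sigma_j]$. Writing $\bar\sigma$ for the average label, we get
$$\Pr(x\in M^*,y\notin M^*)\le\frac\gamma{64}+\mathbb E[F\bar\sigma]\le\frac\gamma{64}+\frac{\mu(M^*)}{16}+\Pr\Big(\bar\sigma>\frac1{16}\Big).$$
By Hoeffding's inequality, the last term is at most $e^{-m/512}\le\gamma/64$.

The sets $M$ and $M^*$ differ only on $\mathcal E$, and both $x$ and $y$ are uniform. Hence
$$\Pr(x\in M,y\notin M)\le\frac\gamma{32}+\frac{\mu(M)+\xi\gamma}{16}+2\xi\gamma\le\frac{\mu(M)}8.\qquad\square$$

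A *walk* starts at a coalition in $M$ and makes $T$ steps. Each step queries a proposal and moves there if it lies in $M$. In that case the step is *accepted*. The walk *succeeds* if fewer than $4m$ agents lie outside all blocks of accepted steps. Its *output* is $z=f(y)\bar y\in\{-1,1\}^D$, where $y$ is the final coalition.

The transition matrix on $M$ is symmetric, so it preserves the uniform distribution. Every output satisfies $a\cdot z\le0$ and $|w\cdot z|\ge1$. We call an output *corrupt* if $w\cdot z<0$, which happens exactly when $y\in\mathcal E$.

**Lemma 2**

1. *For every start and every $z_0$, the walk succeeds and outputs $z_0$ with probability at most $2^{k-D}$.*
2. *If $\mu(M)\ge\gamma$, then at least a third of the starts in $M$ have success probability at least $1/2$.*

*Proof* (1) The vector $z_0$ determines the final coalition $y_0$. Condition on the blocks $B_1,\dots,B_T$, and fix a set $\mathcal J$ of steps whose blocks miss fewer than $4m$ agents. For $j\in\mathcal J$, let $B_j'$ consist of the agents of $B_j$ that lie in no later block indexed by $\mathcal J$.

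If the accepted steps are exactly $\mathcal J$ and the walk ends at $y_0$, then proposal $j$ agrees with $y_0$ on $B'_j$ for every $j\in\mathcal J$. On $B_j$ this proposal is one of $L-1$ fresh uniform vectors. Given the past, agreement thus has probability at most $L2^{-|B'_j|}$. Multiplying over $j$ and summing over $\mathcal J$ gives at most $(2L)^T2^{4m-n}\le2^{k-D}$.

(2) Start uniformly on $M$. By Lemma 1 and Markov's inequality, more than half of the steps are rejected with probability at most $1/4$. The probability that some $T/2$ of the blocks together miss some $4m$ agents is at most
$$2^Tn^{4m}(1-1/m)^{2mT}\le2^Te^Te^{-2T}\le1/12.$$
So the success probability, averaged over starts, is at least $2/3$. The claim follows. □

### 4.2 Extracting a cut from the sample

Call a multiset $Z$ of $s$ vectors in $\{-1,1\}^D$ *spread* if it has these two properties.

* **(S1)** For each $A\subseteq Z$ of size $r$ and each $b\in\mathbb R^D$, we have $\frac1s\sum_{z\in A}(b\cdot z)^2\le\|b\|^2/96$.
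* **(S2)** For each $q$-dimensional subspace $V$, at most $s/8$ elements of $Z$ have $\|\Pi_Vz\|^2\le q/4$.

**Lemma 3** *Run $4s$ independent walks from any one start. With probability at least $1-2e^{-r}$, every collection of $s$ successful outputs is spread.*

*Proof* Fix $r$ of the walks. By Lemma 2(1) and Fact 2(1) with $K=H/96$, they all succeed and violate (S1) with probability at most $2^{kr}\cdot2e^{-c_0Hr/96}$. There are at most $(4eH)^r$ ways to choose them. Since $H\ge32C_1k$, the total is at most $e^{-r}$ when $C_1$ is large.

Property (S2) is vacuous if $q>D$. Otherwise, the usual volume argument gives a family of at most
$$(1+16\sqrt D)^{Dq}\le e^{Dq\Lambda}\le2^s$$
orthonormal $q$-frames such that every orthonormal $q$-frame is within $1/(8\sqrt D)$ of a member, vector by vector. Given $V$, let $V'$ be the span of a member close to a basis of $V$. As $\|z\|=\sqrt D$, the inequality $\|\Pi_Vz\|\le\sqrt q/2$ implies $\|\Pi_{V'}z\|\le5\sqrt q/8<\sqrt{q/2}$.

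For fixed $V'$, a walk succeeds with such an output with probability at most $2^k\cdot2e^{-c_0q}\le2^{-48}$. So at least $s/8$ of the walks do so with probability at most $2^{4s}2^{-6s}$. Summing over the family gives at most $2^{-s}\le e^{-r}$. □

A pair $(g,N)$, consisting of a vector and a subspace, is a *cut for $a$* if
$$a\cdot g\le0,\qquad\|g\|\le1,\qquad\dim N\le q,\qquad w\cdot g\ge\frac{\max\{1,\mathrm{dist}(w,N)\}}P.\tag2$$
Thus either $w$ has a large inner product with $g$, or it is close to the small subspace $N$.

Averaging the outputs need not give a cut, because a few corrupt outputs with large $|w\cdot z|$ can outweigh the rest. The next algorithm prevents this without knowing $w$.

**Algorithm 1** *Trim*$(Z)$:

1. Set $Y=Z$ and $q'=\min\{q,D\}$.
2. Let $\Sigma=\frac1{2W^2}I+\frac1s\sum_{z\in Y}zz^\top$. Let $\lambda_1,\dots,\lambda_{q'}$ be its smallest eigenvalues, with orthonormal eigenvectors $e_1,\dots,e_{q'}$ spanning $N$.
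3. Give each $z\in Y$ the score $\sum_{j\le q'}(e_j\cdot z)^2/\lambda_j$.
4. If the $r$ highest scores sum to more than $s/8$, delete those $r$ vectors from $Y$ and go to step 2.
5. Return $g=\frac1{s\sqrt H}\sum_{z\in Y}z$ and $N$.

**Lemma 4** *Trim stops with $|Y|\ge s/2$. If $Z$ is a spread collection of outputs, of which at most $s/(64H)$ are corrupt, then Trim returns a cut for $a$.*

*Proof* Let $\Phi=\lambda_1\cdots\lambda_{q'}$. After a deletion, the compression of the new $\Sigma$ to the old $N$ has determinant $\Phi\det(I-X)$. Here $0\preceq X\prec I$, and $\mathrm{tr}\,X$ is the sum of the deleted scores divided by $s$. So $\det(I-X)\le e^{-1/8}$. By eigenvalue interlacing, the new value of $\Phi$ is at most $e^{-1/8}$ times the old one.

All eigenvalues lie in $[1/(2W^2),D+1]$, and $\ln(2W^2(D+1))\le2\Lambda$. Hence there are at most $16q\Lambda=H/2$ deletions, which proves the first claim.

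Now consider the final $Y$, $\Sigma$ and $N$. Clearly $a\cdot g\le0$. Splitting $Z$ into $H$ groups of size $r$ and using (S1) gives $\frac1s\sum_Z(b\cdot z)^2\le H\|b\|^2$. By Cauchy–Schwarz, $\|g\|\le1$.

Write $w=w_1+w_2$ with $w_1\in N$ and $w_2\perp N$, and put
$$\kappa=w^\top\Sigma w=w_1^\top\Sigma w_1+w_2^\top\Sigma w_2.$$
If $q<D$, then by (S2) at least $3s/8$ elements of $Y$ have $\|\Pi_Nz\|^2>q/4$. So $\lambda_1+\dots+\lambda_q\ge3q/32$, and every eigenvalue on $N^\perp$ exceeds $1/12$. If $q\ge D$, then $w_2=0$. In both cases,
$$w_2^\top\Sigma w_2\ge\|w_2\|^2/12=\mathrm{dist}(w,N)^2/12.\tag3$$
Also $\frac1s\sum_Y(w\cdot z)^2\ge\frac12\ge\|w\|^2/(2W^2)$, which gives
$$\kappa\ge\frac12,\qquad\frac1s\sum_{z\in Y}(w\cdot z)^2\ge\frac\kappa2.\tag4$$

Let $A$ consist of the $r$ elements of $Y$ with the largest $|w\cdot z|$. By Cauchy–Schwarz, $(w_1\cdot z)^2$ is at most $w_1^\top\Sigma w_1$ times the score of $z$. The stopping rule therefore gives $\frac1s\sum_A(w_1\cdot z)^2\le w_1^\top\Sigma w_1/8$. By (S1) and (3), the same inequality holds with $w_2$ in place of $w_1$. Hence
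$$\frac1s\sum_{z\in A}(w\cdot z)^2\le\frac\kappa4.$$
It follows that every $z\in Y\setminus A$ has $|w\cdot z|\le\sqrt{H\kappa}/2$. By (4), these vectors contribute at least $\kappa/4$ to $\frac1s\sum_Y(w\cdot z)^2$. Consequently,
$$\frac1s\sum_{z\in Y}|w\cdot z|\ge\frac12\sqrt{\kappa/H}.$$
By Cauchy–Schwarz, the corrupt vectors contribute at most $\sqrt{\kappa/(64H)}$ to the left side. Subtracting twice this amount and dividing by $\sqrt H$ gives $w\cdot g\ge\sqrt\kappa/(4H)$. Finally, (3) and (4) give $\sqrt\kappa\ge\max\{1,\mathrm{dist}(w,N)\}/4$. □

**Algorithm 2** *FindCut*$(a)$:

1. Make up to $t$ trials, each as follows.
   * (a) Query $\lceil2/\gamma\rceil$ uniform coalitions. If none is in $M$, end the trial.
   * (b) Run $4s$ independent walks from the first one that is in $M$.
   * (c) If at least $s$ walks succeed, return *Trim* of the first $s$ successful outputs.
2. If no trial returned, report "accurate".

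A call *fails* if it reports "accurate" although $\mathrm{err}(a)\ge\gamma$, or if it returns a pair that is not a cut for $a$.

**Lemma 5** *A call makes at most $t(3/\gamma+4sT)$ queries. It fails with probability at most $e^{-t/8}+t(2e^{-r}+768H\xi)$.*

*Proof* The query bound is immediate. Suppose that $\mu(M)\ge\gamma$. A trial finds a start with probability at least $1-e^{-2}$, and this start is uniform on $M$. By Lemma 2(2), the trial returns with probability at least $(1-e^{-2})\cdot\frac13\cdot\frac12\ge\frac18$. This gives the term $e^{-t/8}$.

Now let $\mu(M)$ be arbitrary. Each $x\in M$ is the start of a given trial with probability at most $(3/\gamma)2^{-n}$. The transition matrix is doubly stochastic, so the same bound holds for the end point of each walk. The expected number of corrupt outputs in the trial is thus at most $4s(3/\gamma)\mu(\mathcal E)\le12s\xi$. By Markov's inequality, it exceeds $s/(64H)$ with probability at most $768H\xi$. Lemmas 3 and 4 and a union bound over the trials finish the proof. □

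### 4.3 Estimating the weights

Running a cutting-plane method in $\mathbb R^D$ would take a number of cuts that grows polynomially with $n$. We instead run it in a small subspace $U$, and enlarge $U$ whenever the search there is unsuccessful. Set
$$\tau=\frac1{4PW},\quad R_0=\lceil128P^2\ln(2PW)\rceil+1,\quad R=4R_0,$$
$$d_*=1+R(q+1),\quad J=\lceil2d_*(d_*+1)\ln(2/\tau)\rceil+1.$$
None of these depends on $t$, $r$ or $\xi$, so we may now choose
$$t=\lceil8\ln(10RJ)\rceil,\qquad r=D+\lceil\ln(20tRJ)\rceil,\qquad\xi=\frac1{7680\,HtRJ}.$$
Then $R$, $J$, $t$, $s/D$ and $1/\xi$ are at most $\Lambda^{O(1)}$.

**Algorithm 3** *Fit*$(\gamma,W)$:

1. Let $U$ be the span of $(1,0,\dots,0)$.
2. Perform up to $R$ rounds, each as follows.
   * (a) Starting from the unit ball of $U$, run $J$ steps of the ellipsoid method. In step $j$, call *FindCut* at the current center $a_j$. If it reports "accurate", return $a_j$. Otherwise it gives $(g_j,N_j)$, and we keep the half $\{b:b\cdot g_j\ge a_j\cdot g_j\}$. If $\Pi_Ug_j=0$, go to (b) at once.
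   * (b) Find convex coefficients $\alpha_j$ that minimize $\|\Pi_U\sum_j\alpha_jg_j\|$ to within $\tau$. Put $g=\sum_j\alpha_jg_j$.
   * (c) Choose $j$ with probability $\alpha_j$, and replace $U$ by $U+\mathrm{span}(g)+N_j$.
3. Return the zero vector.

**Lemma 6** *On every game, Fit makes at most $(n+1/\gamma)\Lambda^{O(1)}$ queries. Under Assumption A, it returns $a$ with $\mathrm{err}(a)<\gamma$ with probability at least $1/2$.*

*Proof* There are at most $RJ$ calls to *FindCut*. Lemma 5 gives the query bound, and shows that some call fails with probability at most $3/10$. Consider a completed round in which no call fails, and let $d=\dim U\le d_*$.

We first claim that $\|\Pi_Ug\|\le2\tau$. Otherwise, the convex hull of the vectors $\Pi_Ug_j$ is at distance more than $\tau$ from the origin. Then all $J$ steps were made, and some unit vector $b\in U$ has $b\cdot g_j>\tau$ for all $j$. Every $b'\in U$ within $\tau/2$ of $b/2$ satisfies $b'\cdot g_j\ge0\ge a_j\cdot g_j$, so this ball lies in every ellipsoid. Each ellipsoid step multiplies the volume by at most $e^{-1/(2(d+1))}$. Thus $(\tau/2)^d\le e^{-J/(2(d+1))}$, contrary to the choice of $J$.

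Let $u=w-\Pi_Uw$ and $\rho=w\cdot g$. By (2), $\|g\|\le1$ and $\rho\ge1/P$. Therefore
$$u\cdot g\ge\rho-2\tau W\ge\rho/2,\qquad\text{and so}\qquad\mathrm{dist}(w,U)=\|u\|\ge\frac1{2P}.\tag5$$

Call the round *lucky* if the chosen $j$ has $w\cdot g_j\le2\rho$. The numbers $w\cdot g_j$ are positive with weighted mean $\rho$, so this has conditional probability at least $1/2$. In a lucky round, $\mathrm{dist}(w,N_j)\le2P\rho$, and there are two cases.

* If $2P\rho\le\|u\|/2$, then adding $N_j$ at least halves $\mathrm{dist}(w,U)$.
* Otherwise, (5) gives $u\cdot g\ge\|u\|/(8P)$. Adding $g$ then multiplies $\mathrm{dist}(w,U)^2$ by at most $1-1/(64P^2)$.

The distance never increases. If no call fails, then after $R_0$ lucky rounds its square is at most $W^2e^{-R_0/(64P^2)}<1/(4P^2)$. By (5), no further round can be completed.

So reaching step 3 without a failed call requires that at most $R_0$ of the $4R_0$ rounds are lucky. By comparison with a binomial variable, this has probability at most $e^{-R_0/2}\le1/10$. With probability at least $6/10$, the algorithm therefore ends with a correct report of "accurate". □

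We now remove the bound on the weights.

**Theorem 1** *There is an absolute constant $c_1$ with the following property. Let $0<\gamma\le1/2$ and $\ell=\ln(2n/\gamma)$. For a suitable $W=W(n,\gamma)$, Fit makes at most $(n+1/\gamma)\ell^{c_1}$ queries on every simple game and runs in time polynomial in $n$ and $1/\gamma$. If $\eta(v)\le\gamma/\ell^{c_1}$, it returns $a$ with $\mathrm{err}(a)<\gamma$ with probability at least $1/2$.*

*Proof* Apply Fact 1 to a weighted voting game nearest to $v$, with $\theta=\gamma e^{-C_2\ell}$. Let $W$ be the resulting bound on $\|w\|$. Then $\Lambda=O((C_2\ell)^3)$, so $1/\xi$ is bounded by a fixed polynomial in $C_2\ell$. Since $\ell>2$, a large absolute constant $C_2$ ensures $\theta\le\xi\gamma/2$.

Assumption A now holds whenever $\eta(v)\le\xi\gamma/2$. Lemma 6 gives the query and error bounds for a large enough $c_1$. The computation consists of polynomially many sorts of lists of length $L$, eigendecompositions and ellipsoid steps, together with step 2(b). That step minimizes a convex function on a simplex to accuracy $\tau$, which the ellipsoid method does in time polynomial in $n$, $J$ and $\log(1/\tau)$. □

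### 4.4 Confidence intervals for the power indices

**Theorem 2** (Adaptive Confidence Intervals) *There is an absolute constant $c$ and a randomized algorithm with the following property. It receives $n$, parameters $\epsilon,\delta\in(0,1/2)$, and query access to any simple game $v$. With probability at least $1-\delta$, its estimates satisfy*
$$\beta_i\in[\hat\beta_i-\epsilon,\ \hat\beta_i+\epsilon]\quad\text{for all agents }i,$$
*and it makes at most*
$$\Big(n+\frac1\epsilon+\frac{\eta(v)}{\epsilon^2}\Big)\ln^c\Big(\frac{4n}\epsilon\Big)\ln\frac2\delta$$
*queries. In the model of Sect. 2.1, its running time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

**Algorithm 4** *BanzhafIntervals*$(\epsilon,\delta)$:

1. For each $\gamma=2^{-j}$ with $1\le j\le\lceil\log_2(1/\epsilon)\rceil$, run *Fit* independently $\lceil\log_2(4/\delta)\rceil$ times, with $W$ as in Theorem 1. Let $\mathcal C$ be the list of results.
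2. Query $\lceil C_3\epsilon^{-1}\ln(8|\mathcal C|/\delta)\rceil$ uniform coalitions, where $C_3$ is a large absolute constant. Choose $a\in\mathcal C$ with the least empirical error $\hat e(a)$, and put $p=2\hat e(a)+2\epsilon$.
3. Query $\lceil36p\epsilon^{-2}\ln(8n/\delta)\rceil$ new uniform coalitions. For each $i$, average $(f(x)-h_a(x))x_i$ over them.
4. Draw $\lceil8\epsilon^{-2}\ln(8n/\delta)\rceil$ uniform coalitions without querying them. For each $i$, average $h_a(x)x_i$ over them.
5. Let $\hat\beta_i$ be the sum of the two averages.

*Proof of Theorem 2* Put $\ell=\ln(4n/\epsilon)$ and $\eta=\eta(v)$. With probability at least $1-\delta/4$, some candidate has error at most
$$e_*=\max\{2\eta\ell^{c_1},\epsilon\}.$$
This is trivial if $\eta\ell^{c_1}>1/2$. Otherwise, apply Theorem 1 to the smallest $\gamma$ in step 1 with $\gamma\ge\eta\ell^{c_1}$.

By the multiplicative Chernoff bounds, with probability at least $1-\delta/4$ all $b\in\mathcal C$ satisfy
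$$\mathrm{err}(b)/2-\epsilon\le\hat e(b)\le2\,\mathrm{err}(b)+\epsilon.$$
On these two events, $\mathrm{err}(a)\le p\le4e_*+4\epsilon$.

The variables in step 3 lie in $[-2,2]$ and have variance at most $4p$. Since $p\ge2\epsilon$, Bernstein's inequality shows that an average of $K$ of them misses its mean by more than $\epsilon/2$ with probability at most $2e^{-K\epsilon^2/(36p)}$. For our sample size this is at most $\delta/(4n)$. Hoeffding's inequality gives the same bound in step 4.

By (1) and a union bound, all these events hold and all intervals are correct with probability at least $1-\delta$. The query bound follows from Theorem 1 and $p\le4e_*+4\epsilon$. The time bound always holds, since $p\le3$. □

For a single agent, the procedure can be arranged so that it never costs more than a constant times the bound of [1].

**Corollary 1** *In any simple game, one Banzhaf index can be estimated by an algorithm that always makes $O(\epsilon^{-2}\ln(2/\delta))$ queries. With probability at least $1-\delta$, its error is at most $\epsilon$ and its number of queries is at most*
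$$\min\{\epsilon^{-2},\ n+1/\epsilon+\eta(v)/\epsilon^2\}\cdot\ln^{O(1)}(4/\epsilon)\cdot\ln(2/\delta).$$

*Proof* If $n>\epsilon^{-2}$, use plain sampling. Otherwise $\ln(4n/\epsilon)\le3\ln(4/\epsilon)$, and we run Algorithm 4 with $\delta/2$. If it reaches $\lceil2\epsilon^{-2}\ln(4/\delta)\rceil$ queries, we abandon it and use plain sampling with $\delta/2$. □

## 5 Lower bounds for approximating the Banzhaf index

For $0\le\eta\le1/2$, let $Q(n,\epsilon,\eta)$ be the least $Q$ such that some randomized algorithm with at most $Q$ queries estimates $\beta_1$ to within $\epsilon$, with probability at least $2/3$, in every simple game with $\eta(v)\le\eta$. The algorithm may know $\eta$.

Throughout this section, $\epsilon$ is smaller than a suitable absolute constant. All the games we construct are monotone.

### 5.1 Lower bounds from the accuracy and the distance

**Theorem 3** *If $n\ge2\log_2(1/\epsilon)+8$, then*
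$$Q(n,\epsilon,\eta)=\Omega\Big(\frac{1/\epsilon+\eta/\epsilon^2}{\log(1/\epsilon)}\Big).$$

*Proof* Designate $2j$ agents other than agent 1 as *voters*. For a family $\mathcal F$ of $j$-sets of voters, define the game $v_{\mathcal F}$ as follows. A coalition wins if it has more than $j$ voters, or if it contains agent 1 and its voters form a member of $\mathcal F$. This game is monotone, and $\beta_1=|\mathcal F|/4^j$. It differs from the weighted voting game $v_\emptyset$ on a fraction $\beta_1/2$ of the coalitions. Put $\alpha=\binom{2j}j4^{-j}\ge1/(2\sqrt j)$.

First take the largest $j$ with $4^{-j}>2\epsilon$. Each $v_{\{A\}}$ is a weighted voting game with quota $(j+1)^2$. The voters in $A$ get weight $j+2$, the other voters get $j+1$, agent 1 gets 1, and all other agents get 0.

An algorithm must distinguish $v_{\{A\}}$ from $v_\emptyset$ with advantage at least $1/3$. For uniform $A$, its run on $v_\emptyset$ queries a coalition with voter set $A$ with probability at most $Q/\binom{2j}j$. Hence
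$$Q\ge\frac13\binom{2j}j=\Omega\Big(\frac1{\epsilon\sqrt{\log(1/\epsilon)}}\Big).\tag6$$

Next take $j=\lceil\log_2(5/\epsilon)\rceil$, so that $2j+1\le n$. If $\eta<16\epsilon/\alpha$, then $\eta/(\epsilon^2j)\le32/(\epsilon\sqrt j)$, and (6) proves the theorem.

Otherwise, put $p=\eta/4$ and $\Delta=4\epsilon/\alpha\le p$. Include each $j$-set in $\mathcal F$ independently with probability $p'$, where $p'$ is either $p$ or $p+\Delta$. The variance of $\beta_1$ is at most $4^{-j}/4\le\epsilon^2/100$. So $|\beta_1-\alpha p'|<\epsilon$ with probability at least $0.99$, and in that case $\eta(v_{\mathcal F})\le\eta$.

Comparing the estimate with $\alpha p+2\epsilon$ therefore identifies $p'$ with probability at least $0.66$. By Pinsker's inequality, the two distributions of transcripts have relative entropy $\Omega(1)$. Each query reveals at most one of the independent choices defining $\mathcal F$. By the chain rule, the relative entropy is at most $Q\Delta^2/(p(1-p))$. Thus $Q=\Omega(p/\Delta^2)=\Omega(\eta/(\epsilon^2j))$, and together with (6) this proves the theorem. □

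### 5.2 A lower bound from the number of agents

Our procedure pays for all $n$ weights even when only one index is wanted. This cost cannot be avoided.

We use the theorem of Chakrabarti and Regev [5]. Two parties hold $y,y'\in\{0,1\}^N$, whose Hamming distance is either at most $N/2-\sqrt N$ or more than $N/2+\sqrt N$. Any randomized protocol that decides which case holds with probability at least $2/3$ communicates $\Omega(N)$ bits.

**Theorem 4** *If $n$ exceeds a suitable absolute constant, then*
$$Q(n,\epsilon,0)=\Omega\Big(\frac{\min\{n,\epsilon^{-2}\}}{\log(1/\epsilon)}\Big).$$

*Proof* Let $K=8100$ and
$$N=\min\{\lfloor(n-1)/(2K)\rfloor,\ \lfloor1/(1000\epsilon^2)\rfloor\}.$$
For each position $j\le N$, create $K$ agents of weight $y_j+y'_j$ and $K$ agents of weight $2-y_j-y'_j$. Denote these weights by $\omega_i$. Give agent 1 weight $\sqrt{KN}$, give any remaining agents weight 0, and set the quota to $KN+\sqrt{KN}/2$.

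If $d$ is the Hamming distance of $y$ and $y'$, then
$$\sum_i\omega_i=2KN,\qquad\sum_i\omega_i^2=KN\theta,\qquad\text{where }\theta=4-2d/N\in[2,4].$$
Agent 1 changes the outcome exactly when $-\sqrt{KN}\le\sum_i\omega_ix_i<\sqrt{KN}$.

Let $\psi(\theta)=\Pr(|G|\le\theta^{-1/2})$ for a standard normal variable $G$. The Berry–Esseen theorem gives
$$|\beta_1-\psi(\theta)|\le\frac{2\sum_i\omega_i^3}{(\sum_i\omega_i^2)^{3/2}}\le\frac3{\sqrt{KN}}=\frac1{30\sqrt N}.$$
On $[2,4]$ we have $\psi'(\theta)=-(2\pi)^{-1/2}e^{-1/(2\theta)}\theta^{-3/2}\le-1/30$. The two promised cases have $\theta\ge3+2/\sqrt N$ and $\theta<3-2/\sqrt N$. They therefore place $\beta_1$ on opposite sides of $\psi(3)$, at distance at least $1/(30\sqrt N)>\epsilon$. So an $\epsilon$-accurate estimate decides the case.

The weight of a queried coalition is a known constant plus $\sum_jb_jy_j+\sum_jb_jy'_j$, where the $b_j$ are known integers with $|b_j|\le K$. The parties can simulate the query by exchanging their two sums, using $O(\log N)$ bits. Hence $Q\log N=\Omega(N)$. □

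**Corollary 2** *For sufficiently small $\epsilon$, all $n\ge2\log_2(1/\epsilon)+8$ and all $0\le\eta\le1/2$,*
$$\Omega\Big(\frac{Q_*}{\log(1/\epsilon)}\Big)\le Q(n,\epsilon,\eta)\le Q_*\log^{O(1)}(1/\epsilon),\qquad Q_*=\min\Big\{\frac1{\epsilon^2},\ n+\frac1\epsilon+\frac\eta{\epsilon^2}\Big\}.$$
*The same bounds hold if only monotone games are allowed.*

*Proof* For the upper bound, run the algorithm of Corollary 1 with $\delta=1/3$ and stop it at its stated query bound. For the lower bound, note that $Q_*\le\min\{n,\epsilon^{-2}\}+1/\epsilon+\eta/\epsilon^2$, and apply Theorems 3 and 4. □

## 6 Conclusions and future research

We have given confidence intervals for the Banzhaf index that are valid in every simple game and whose cost adapts to the game's distance from weighted voting. In the range of Corollary 2, this determines the query complexity of one index up to logarithmic factors. Up to those factors, the rate $\epsilon^{-2}$ of [1] is optimal exactly when $n$ is at least about $\epsilon^{-2}$ or $\eta$ is of constant order.

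Three questions remain. First, our proof gives an exponent $c$ above one hundred, and we make no claim of a practical speedup. It would be useful to reduce this exponent, and especially to remove the logarithmic factors from the term $\eta/\epsilon^2$. Second, Facts 1 and 2 concern the uniform distribution, so a corresponding result for the Shapley–Shubik index needs further ideas. Third, one could measure the distance to richer classes of rules, such as those requiring several weighted majorities at once.
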